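\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{Counting the row and column communities of a distribution-free bipartite network: identifiability and a sharp threshold under two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
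\maketitle

\begin{abstract}
The Bipartite Mixed Membership Distribution-Free model of Qing and Wang prescribes only the expectations of independent edge weights. It was studied with the same known number of communities on both sides, and estimating this number was left open. We show that a block matrix identifies all memberships with pure nodes exactly when its rows are affinely independent and so are its columns. The two numbers of communities may therefore differ by one, and they need not equal the rank.

We then determine the signal needed to estimate them. Consider $n_r$ row nodes, $n_c$ column nodes and weights of variance at most $\sigma^2$, and put $n=\min(n_r,n_c)$. Suppose that each side has between $2$ and $\sqrt n/\log^2n$ balanced communities, and that a centered condition number is bounded. A polynomial-time algorithm finds both numbers with probability tending to one if, on at least one side, the weakest community direction has singular value at least $(1+\eps)\sigma(n_rn_c)^{1/4}$. No moment beyond the second is assumed, and $n_r/n_c$ is arbitrary. The algorithm is given $\eps$ and the constant in our conditions, but neither the distribution nor its variance. With $1-\eps$ in place of $1+\eps$, no estimator is uniformly consistent, even for Normal weights. In the original full-rank model, with bounded condition number and a known variance bound, the same threshold is attained with up to $cn/\log n$ communities.
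\end{abstract}

\section{Introduction}
Many data sets record the strength of ties between two kinds of objects: viewers rate films, documents use words, and legislators vote for or against bills. These are bipartite weighted networks, and their nodes often belong to several communities. Extending the mixed membership stochastic blockmodel \cite{MMSB}, Qing and Wang \cite{QW} introduced the Bipartite Mixed Membership Distribution-Free (BiMMDF) model for such data. Its weights are independent and have a mixed membership structure in expectation. Their distribution is otherwise free.

The spectral algorithm in \cite{QW} takes the number of communities as an input. That paper requires this number to be the same on both sides, on grounds of identifiability. It chooses the number by an eigengap in applications, and lists a rigorous estimator as its first open problem. We ask which pairs of numbers are identifiable, and how weak the signal may be before they can no longer be found. We first review what is known for several types of networks.

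For undirected unweighted networks, the number of communities can be estimated by goodness-of-fit tests \cite{Lei,JKLW}, cross-validation \cite{CL} and spectral methods \cite{LL}. When degrees are bounded, cycle counts \cite{MNS} and the non-backtracking spectrum \cite{BLM} detect a fixed number of communities down to the Kesten--Stigum threshold. Hopkins and Steurer \cite{HS} use self-avoiding walks to estimate mixed memberships in this regime.

For bipartite unweighted networks, the two sides may have very different sizes. Florescu and Perkins \cite{FP} found the detection threshold for two pure communities, and Ndaoud, Sigalla and Tsybakov \cite{NST} studied exact recovery. Both delete the diagonal of the Gram matrix. Yang, Chen and Yang \cite{YCY} select the two numbers of communities of a bipartite blockmodel by cross-validation.

For weighted networks with light tails, the closest problem is rank estimation; see for example \cite{HYF,LZK}. Under Normal noise of variance $\sigma^2$, a singular value separates from the noise at $\sigma(n_rn_c)^{1/4}$. This is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. Non-backtracking methods reach the corresponding threshold for sparse weighted graphs \cite{SM} and long sparse matrices \cite{SZ}, assuming b ounded weights and a small rank.

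For weights with only two moments, the leading singular values can be pure noise. For example, in an $n\times n$ matrix with noise of tail index $3$ the largest entries have order $n^{2/3}$, while the threshold has order $n^{1/2}$. The work closest to ours is that of Ding, Hopkins and Steurer \cite{DHS}. They show that self-avoiding walks correlate with a rank-one signal in a symmetric matrix down to the Normal threshold, under a variance assumption alone. Two moments also control the outlying eigenvalues of square matrices with i.i.d.\ noise \cite{BCG,Han}. These results do not determine an unknown, growing rank of a rectangular matrix whose entries have different unknown laws.

The contributions of this paper are the following, where $n=\min(n_r,n_c)$.
\begin{itemize}
\item[a)] We characterize the block matrices that identify all memberships with pure nodes (Theorem~\ref{ident}). The numbers $K_r$ and $K_c$ of row and column communities need not be equal. The exact restriction is $|K_r-K_c|\le1$.
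\item[b)] For balanced, well-conditioned models with $2\le K_r,K_c\le\sqrt n/\log^2n$, we estimate both numbers in polynomial time at any fixed margin above $\sigma(n_rn_c)^{1/4}$ (Theorem~\ref{main}). The weights need only two moments, their variances are unknown, and the aspect ratio is arbitrary. Over this class the threshold is sharp, including its constant (Theorem~\ref{lower}).
\item[c)] We construct a polynomial in the weights that counts the singular values of the expectation above a spectral gap lying over the noise level, with mean squared error at most $n^{-20}$ (Theorem~\ref{filter}). Given a variance bound, it counts up to $cn/\log n$ balanced communities in the well-conditioned model of \cite{QW} (Corollary~\ref{many}).
\item[d)] We deduce a single sufficient separation condition for counting two communities under any distribution of finite variance. It allows missing edges, even when the expected degrees are bounded.
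\end{itemize}
The main tool is a comparison inequality (Lemma~\ref{compare}). It bounds the error of our polynomial by that of an ordinary matrix polynomial evaluated at a complex, non-Hermitian matrix with Gaussian noise.

Section~\ref{s2} treats the model, Section~\ref{s3} gives the algorithm, and Section~\ref{s4} states its guarantees. Section~\ref{s5} considers missing edges and Section~\ref{s6} concludes. The proofs are in the appendix.

\section{The distribution-free model with two numbers of communities}\label{s2}
We write $M'$ for the transpose, without conjugation, and $M^*$ for the conjugate transpose. The operator norm, Frobenius norm, $k$-th singular value and column space are $\|M\|$, $\|M\|_F$, $\sigma_k(M)$ and $\col(M)$. The $j$-th column is $M_j$, and $M_J$ consists of the columns in $J$. The matrix $\off(M)=M-\diag(M)$ is $M$ with its diagonal set to zero. The centering matrices are $H_r=I-\one\one'/n_r$ and $H_c=I-\one\one'/n_c$.

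\begin{defin}\label{model}
A \emph{membership matrix with pure nodes} has probability vectors as its rows, and every coordinate vector occurs among them. Let $\Pi_r\in\mathbb R^{n_r\times K_r}$ and $\Pi_c\in\mathbb R^{n_c\times K_c}$ be such matrices, and let $P\in\mathbb R^{K_r\times K_c}$. The adjacency matrix $A$ has independent real entries with
\[
\E A=\Omega:=\Pi_rP\Pi_c',\qquad S(i,j):=\operatorname{Var}A(i,j)<\infty .
\]
We put $\sigma^2=\max_{i,j}S(i,j)$. Each entry may have its own distribution.
\end{defin}

In \cite{QW}, $P$ is square and invertible. We have absorbed the scaling parameter $\rho$ of that paper into $P$, and our $\sigma^2$ is its $\rho\gamma$.

Call $P$ \emph{identifying} if the following holds for all $\Pi_r,\Pi_c$ with pure nodes: every triple of the same dimensions, with pure nodes and the same $\Omega$, is obtained from $(\Pi_r,P,\Pi_c)$ by relabeling communities.

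\begin{thm}[Identifiability]\label{ident}
The matrix $P$ is identifying if and only if its rows are affinely independent and its columns are affinely independent. Such a matrix exists if and only if $|K_r-K_c|\le1$, and then almost every $P$ is identifying. For identifying $P$,
\begin{equation}\label{ranks}
\col(H_r\Omega)=\col(\Pi_r)\cap\one^\perp,\qquad \col(H_c\Omega')=\col(\Pi_c)\cap\one^\perp .
\end{equation}
In particular, $K_r=1+\rank(H_r\Omega)$ and $K_c=1+\rank(\Omega H_c)$.
\end{thm}

\begin{rem}
Take two genres of film, and three kinds of viewer who like the first, the second and neither. The rows of $P$ are $(1,0)$, $(0,1)$ and $(0,0)$. This model is identifiable with $(K_r,K_c)=(3,2)$, so the equality required in \cite[Remark~1]{QW} is not necessary. The signed matrix with rows $(1,-1)$ and $(-1,1)$ is also identifying, although it has rank one. For undirected networks, identifiability with a rank deficit of one was observed in \cite{Mao}.
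\end{rem}

From now on $P$ is identifying and $K_r,K_c\ge2$. We measure the signal by
\[
s_r=\sigma_{K_r-1}(H_r\Omega),\qquad s_c=\sigma_{K_c-1}(\Omega H_c),\qquad s=\max(s_r,s_c).
\]

\section{An algorithm for counting the communities}\label{s3}
Let $X$ be an $n\times m$ matrix with independent entries and mean $M$. As a substitute for $(MM')^k$ we use
\begin{equation}\label{Tk}
T_k=\sum_{j_1,\dots,j_k\ \mathrm{distinct}}Y_{j_1}\cdots Y_{j_k},\qquad Y_j=\off(X_jX_j'),\qquad T_0=I .
\end{equation}
No weight occurs twice in a product, so $T_k$ has finite variance. Kong and Valiant \cite{KV} used products over distinct samples to estimate spectral moments.

We combine the $T_k$ using a polynomial that approximates a step. Fix $\eps\in(0,1]$ and $\kappa\ge2$. Let $D_0=\{z\in\mathbb C:|z|\le1+\eps/3\}$, and let $D_1$ be the closed disc with diameter $[1+2\eps/3,\kappa+1]$. By Runge's theorem there is a real polynomial $q$, depending only on $(\eps,\kappa)$, with $|q|\le0.1$ on $D_0$ and $|q-1|\le0.1$ on $D_1$. With $L=\lceil20\log_2n\rceil$, put
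\[
f(z)=\sum_{i=L+1}^{2L+1}\binom{2L+1}{i}q(z)^i(1-q(z))^{2L+1-i}=\sum_{k=0}^{\ell}f_kz^k .
\]
Here $\ell=O(\log n)$. On $D_0$ we have $|f|\le4^L(0.1)^L(1.1)^L\le2^{-L}$. Exchanging $q$ and $1-q$ turns $f$ into $1-f$. With Cauchy's estimate, this gives
\begin{equation}\label{f}
|f|\le n^{-20}\text{ on }D_0,\qquad|f-1|\le n^{-20}\text{ on }D_1,\qquad|f_k|\le n^{-20}.
\end{equation}
Algorithm~\ref{a1} approximates the $T_k$ by color coding \cite{AYZ}, as was done for self-avoiding walks in \cite{HS,DHS}. In it, $C_0$ is a sufficiently large constant depending on $(\eps,\kappa)$.

\begin{algorithm}[h]
\caption{Filter}\label{a1}
\begin{algorithmic}[1]
\Require $X\in\mathbb R^{n\times m}$ and constants $(\eps,\kappa)$.
\State For each $1\le k\le\ell$, color the columns independently and uniformly with $k$ colors. Let $Y^{(a)}$ be the sum of the $Y_j$ of color $a$. Compute $\frac{k^k}{k!}\sum_{\pi}Y^{(\pi(1))}\cdots Y^{(\pi(k))}$, where $\pi$ runs over the permutations of the colors.
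\State Let $\hat T_k$ be the average over $\lceil n^{C_0}\rceil$ independent colorings, and let $\hat T_0=I$.
\State Return $\hat\lambda=\max_{1\le k\le\ell}(n^{-10}\|\hat T_k\|_F)^{1/k}$ and, for any requested $u>0$, $\hat\cP_u=\sum_{k=0}^\ell f_ku^{-k}\hat T_k$.
\end{algorithmic}
\end{algorithm}

The symmetric matrix $\hat\cP_u$ estimates the projection on the eigenvectors of $MM'$ with eigenvalue above $u$. It can be meaningless when $u$ is below the unknown noise level. Algorithm~\ref{a2} therefore tries several levels and checks each on fresh columns, in the spirit of cross-validation \cite{CL,HS}. By transposing if necessary, we assume that $n=n_r\le n_c=m$. If a step is undefined, the output is arbitrary.

\begin{algorithm}[h]
\caption{Count}\label{a2}
\begin{algorithmic}[1]
\Require $A\in\mathbb R^{n\times m}$ and constants $\eps\in(0,1]$, $\kappa\ge1$.
\State Let $\eta=\eps/20$. Put each column independently in $J_0,J_1,J_2$ with probabilities $\eta,1-2\eta,\eta$.
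\State Let $\hat\mu$ be the average entry of $A_{J_0}$. Put $X=A-\hat\mu\one\one'$ and $\hat a=\sqrt m\,|J_0|^{-1}X_{J_0}\one$.
\State Run Algorithm~\ref{a1} on $X_{J_1}$ with constants $(\eta,3\kappa^2)$.
\State Put $\hat\Gamma=\off(X_{J_2}X_{J_2}')$, $x=|J_2|^{-1/2}X_{J_2}\one$, $\hat\Gamma_r=H_r\hat\Gamma H_r$ and $\hat\Gamma_c=\hat\Gamma-xx'$.
\State For each integer power $u$ of $1+\eta$ in $[\hat\lambda/\log n,\hat\lambda]$, put $F_u=[\hat\cP_u,\ \hat\lambda^{-1/2}\hat a,\ n^{-1/2}\one]$. Let $k_r(u)$ and $k_c(u)$ count the eigenvalues of $F_u'\hat\Gamma_rF_u$ and $F_u'\hat\Gamma_cF_u$ that exceed $\hat\lambda\|F_u\|_F^2\,n^{-1/2}\log n$.
\State Return $\hat K_r=1+\max_uk_r(u)$ and $\hat K_c=1+\max_uk_c(u)$.
\end{algorithmic}
\end{algorithm}

A recursion over subsets of colors evaluates each sum over permutations with $O(k2^k)$ matrix products. Since $\ell=O(\log n)$, both algorithms use $O(n^Cm)$ arithmetic operations, where $C$ depends only on $(\eps,\kappa)$.

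\section{Main results}\label{s4}
Fix $\eps\in(0,1]$ and $\kappa\ge1$. Limits are taken as $n=\min(n_r,n_c)\to\infty$, and all other parameters may vary with $n$. Let $\bar\mu$ be the average entry of $\Omega$.

\begin{assum}\label{sig}
$s^2\ge(1+\eps)\|S\|$ and $\kappa s^2\ge\sigma^2\sqrt{n_rn_c}$.
\end{assum}
Because $\|S\|\le\sigma^2\sqrt{n_rn_c}$, both inequalities follow from
\begin{equation}\label{thr}
s^2\ge(1+\eps)\,\sigma^2\sqrt{n_rn_c}.
\end{equation}
Assumption~\ref{sig} can be weaker than \eqref{thr} when the variances are unequal.

\begin{con}\label{reg}
(i) $\sigma_{K_r}(\Pi_r)^2\ge n_r/(\kappa K_r)$ and $\sigma_{K_c}(\Pi_c)^2\ge n_c/(\kappa K_c)$.

(ii) $\|\Omega-\bar\mu\one\one'\|\le\kappa\min(s_r,s_c)$.
\end{con}
Part (i) is the balance condition of \cite{QW}. By interlacing, part (ii) holds for some constant $\kappa$ if $P$ is invertible and $\Omega$ has bounded condition number, as in the analysis of \cite{QW}. Part (ii) also allows an arbitrarily large constant to be added to all weights.

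\begin{thm}[Consistency]\label{main}
Suppose that Assumption~\ref{sig} and Condition~\ref{reg} hold and that $2\le K_r,K_c\le\sqrt n/\log^2n$. Then Algorithm~\ref{a2} satisfies
\[
\mathbb P(\hat K_r=K_r\text{ and }\hat K_c=K_c)\to1,
\]
uniformly over all such models and all weight distributions in Definition~\ref{model}.
\end{thm}

\begin{thm}[Sharpness]\label{lower}
There is an absolute constant $\kappa_0$ with the following property. Fix $\eps\in(0,1)$, and let $2\le K\le\sqrt n/\log^2n-1$. Consider all models with Normal weights of known variance $\sigma^2$ and invertible $P$ that satisfy Condition~\ref{reg} with $\kappa=\kappa_0$ and
\[
K_r=K_c\in\{K,K+1\},\qquad s^2\ge(1-\eps)\,\sigma^2\sqrt{n_rn_c}.
\]
For large $n$, every estimator of $K_r$ errs with probability at least $\eps/8$ in one of these models.
\end{thm}

Thus \eqref{thr} is the exact threshold for counting over the distribution-free class. At this level of precision, heavy tails, unknown variances and the restriction to polynomial time cost nothing compared with Normal weights of known variance.

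Theorem~\ref{main} rests on the next result, which needs no community structure.

\begin{thm}[Error of the filter]\label{filter}
Given $\eps\in(0,1]$ and $\kappa\ge2$, there are $c,C>0$ such that the following holds for all large $n$. Let $X\in\mathbb R^{n\times m}$ have independent entries, with mean $M$ and matrix of variances $S$. Let $U\in\mathbb R^{n\times d}$, $d\ge1$, have orthonormal columns with $\col(M)\subseteq\col(U)$. Suppose that $u>0$ and $\nu\le c/\log n$ satisfy:
\begin{itemize}
\item[(i)] $\|S\|\le u$ and $\max_{i,j}S(i,j)\sqrt{n\max(n,m)}\le\kappa u$;
\item[(ii)] the eigenvalues of $MM'$ lie in $[0,u]\cup[(1+\eps)u,\kappa u]$;
\item[(iii)] $d\le\nu n$, and every row and column of $M$ has squared norm at most $\nu u$.
\end{itemize}
Let $\cP$ be the projection on the eigenvectors of $MM'$ with eigenvalue above $u$, and let $d_+$ be its rank. Then
\begin{equation}\label{three}
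\E(\tr\hat\cP_u-d_+)^2\le n^{-20},\qquad\E\|\hat\cP_u\|_F^2\le Cd,\qquad\E\|U'(\hat\cP_u-\cP)U\|_F^2\le Cd\nu\log n .
\end{equation}
If $d_+\ge1$, then $u\le\hat\lambda\le Cu$ with probability at least $1-n^{-10}$.
\end{thm}

\begin{cor}[Many communities]\label{many}
Let $P$ be an invertible $K\times K$ matrix. Suppose that Condition~\ref{reg}(i) holds and that $\sigma_1(\Omega)\le\kappa\sigma_K(\Omega)$. Suppose that a number $\vartheta>0$ is known with
\[
\max\big(\|S\|,\ \sigma^2\sqrt{n_rn_c}/\kappa\big)\le\vartheta\le\sigma_K(\Omega)^2/(1+\eps).
\]
There is $c=c(\eps,\kappa)>0$ such that, for large $n$ and $K\le cn/\log n$, a polynomial-time algorithm finds $K$ with probability at least $1-n^{-9}$.
\end{cor}
For example, one can take $\vartheta=\sigma^2\sqrt{n_rn_c}$ when $\sigma$ is known. The models constructed for Theorem~\ref{lower} have bounded condition number, so this threshold is also sharp.

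\begin{cor}[Separation condition]\label{sep}
Suppose that each side consists of two pure communities of equal size. Let the weights have mean $p_{\rm in}$ and variance $\sigma_{\rm in}^2$ between communities with the same label, and mean $p_{\rm out}\ne p_{\rm in}$ and variance $\sigma_{\rm out}^2$ otherwise. For any fixed $\kappa\ge2$, Algorithm~\ref{a2} returns $(2,2)$ with probability tending to one if
\begin{equation}\label{sepc}
\sqrt{n_rn_c}\,(p_{\rm in}-p_{\rm out})^2\ge2(1+\eps)(\sigma_{\rm in}^2+\sigma_{\rm out}^2).
\end{equation}
\end{cor}

\begin{rem}
The separation conditions of \cite{QW} concern the harder task of estimating every membership, and they involve the largest deviation of any weight from its mean. Condition \eqref{sepc} involves only variances. Sharpness in Theorem~\ref{lower} refers to the whole class. A particular non-Normal family may be easier.
\end{rem}

In the examples, ``$>$'' means larger by a fixed factor.

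\begin{Ex}
For \textbf{Bernoulli}, \textbf{Poisson} and \textbf{Binomial} weights, the variance is at most the mean. It suffices that $\sqrt{n_rn_c}(p_{\rm in}-p_{\rm out})^2>2(p_{\rm in}+p_{\rm out})$. For sparse Bernoulli weights this is the detection threshold of \cite{FP}.
\end{Ex}
\begin{Ex}
For \textbf{Normal}, \textbf{Logistic} or shifted \textbf{Student} weights of finite variance $\sigma^2$, it suffices that $|p_{\rm in}-p_{\rm out}|>2\sigma(n_rn_c)^{-1/4}$. This also covers \textbf{signed networks}, with $\sigma=1$.
\end{Ex}
\begin{Ex}
For \textbf{Exponential} weights it suffices that $\sqrt{n_rn_c}(p_{\rm in}-p_{\rm out})^2>2(p_{\rm in}^2+p_{\rm out}^2)$. For \textbf{Uniform} weights on $(0,2\Omega(i,j))$, the right side is divided by three.
\end{Ex}

\section{Missing edges}\label{s5}
As in \cite[Section~5]{QW}, suppose that each weight is independently kept with probability $p$ and otherwise replaced by zero. The new matrix has independent entries, mean $p\Omega$, and variances at most $p\,\E A(i,j)^2$. Condition~\ref{reg} is unaffected. Under that condition and the same bounds on $K_r,K_c$, Theorem~\ref{main} applies without knowledge of $p$ whenever
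\[
p\,s^2\ge(1+\eps)\sqrt{n_rn_c}\,\max_{i,j}\E A(i,j)^2 .
\]
For the signed network of Corollary~\ref{sep} with $p_{\rm in}=-p_{\rm out}$, this reads $p\,p_{\rm in}^2\sqrt{n_rn_c}\ge1+\eps$. The expected degrees can then be bounded when $n_r=n_c$. When $n_c\gg n_r$, almost all column nodes can be isolated.

\section{Conclusion and future work}\label{s6}
In an identifiable distribution-free bipartite model, the numbers of communities are determined by two centered ranks and differ by at most one. For balanced, well-conditioned models in the range of Theorem~\ref{main}, the threshold for estimating them is $\sigma(n_rn_c)^{1/4}$, and two moments suffice to attain it in polynomial time.

Three questions remain. First, the exponent of our running time is large and depends on $\eps$ and $\kappa$. We report no experiments, and a practical algorithm with the same guarantee is needed. Second, we do not treat unbounded condition numbers. Third, beyond $\sqrt n/\log^2n$ communities our method needs a variance bound, and we do not know whether this is necessary.

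\appendix
\section{Proofs of the theoretical results}
A complex Gaussian array is \emph{circular} if it equals $(G_1+\mathrm iG_2)/\sqrt2$, where $G_1,G_2$ are independent copies of a centered real Gaussian array. By its covariance we mean that of $G_1$. Its law is invariant under multiplication by $e^{\mathrm i\theta}$. We use the following published facts.
\begin{itemize}
\item[(F1)] If $g$ is a standard Gaussian vector and $\mathbb P(g\in\mathcal A)\ge1/4$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>v)\le Ce^{-cv^2}$ \cite{Ver}.
\item[(F2)] Let $G$ have at most $n$ rows and columns, and centered Gaussian entries of variance at most $1/n$ that are independent, possibly up to symmetry. Then $\E\|G\|^p\le C^p$ for $1\le p\le n$ \cite{Ver}.
\item[(F3)] Consider a quadratic form in a standard Gaussian vector whose matrix has rank $O(n)$ and norm $O(1/n)$. It deviates from its mean by more than $v\le1$ with probability at most $Ce^{-cnv^2}$. This is the Hanson--Wright inequality \cite{Ver}.
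\item[(F4)] For independent centered $\alpha_j\in[-1,1]$ and real symmetric $n\times n$ matrices $B_j$, we have $\mathbb P(\|\sum\alpha_jB_j\|>v)\le2n\exp(-v^2/(8\|\sum B_j^2\|))$ \cite{Tro}.
\item[(F5)] The norm of a fixed polynomial in independent normalized GOE matrices converges almost surely to the norm of that polynomial in free semicircular elements \cite{Sch}.
\end{itemize}

\subsection{Proof of Theorem~\ref{ident}}
\begin{proof}
Suppose that both independence conditions hold. Since $\Pi_c$ has full column rank, the $K_r$ rows of $P\Pi_c'$ are affinely independent. Each of them is a row of $\Omega$, and every row of $\Omega$ is a convex combination of them. They are therefore the vertices of the convex hull of the rows of $\Omega$.

Any other representation with pure nodes generates this simplex from $K_r$ points, which must be its vertices. Barycentric coordinates are unique, so $\Pi_r$ is determined up to relabeling. The same holds for $\Pi_c$, and $P$ is the submatrix of $\Omega$ on pure nodes.

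The rank of $H_r\Omega$ is the dimension $K_r-1$ of the simplex. Since $\one\in\col(\Pi_r)$, the column space of $H_r\Omega$ lies in $\col(\Pi_r)\cap\one^\perp$, which has the same dimension. This and its transpose give \eqref{ranks}.

Conversely, suppose that $v\ne0$, $v'P=0$ and $v'\one=0$. Give one row node the uniform membership. Adding a small multiple of $v'$ to this membership preserves $\Omega$ and is not a relabeling. The argument for columns is the same.

Finally, affine independence forces $K_r\le K_c+1$ and $K_c\le K_r+1$. An identity matrix, possibly with one zero row or column appended, realizes each permitted size. The matrices that fail form a proper algebraic set, which has measure zero.
\end{proof}

\subsection{A comparison inequality}
Second moments of multilinear polynomials depend only on means and covariances. This fact underlies \cite{DHS}; see \cite{Kun} for related comparisons between noise laws. Our use of complex Gaussians is modeled on the Bargmann space \cite{Bar}. The variables $\zeta_j$ below remove the restriction to distinct indices in \eqref{Tk}.

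Fix $R>2$ and put $\omega=(1-4/R^2)^{-1/2}$. Let $\zeta_j=Re^{\mathrm i\phi_j}$, where the $\phi_j$ are independent with density $h(\phi)=1+(2/R)\cos\phi$ relative to the uniform law on $[0,2\pi)$. Then
\begin{equation}\label{zeta}
\E\zeta_j=1,\qquad\E\zeta_j^k=0\quad(k\ge2),\qquad\E h(\phi_j)^{-2}=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{h(\phi)}=\omega .
\end{equation}

\begin{lem}\label{compare}
Let $Y_1,\dots,Y_m$ be independent square-integrable real $n\times n$ matrices, and define $T_k$ by the sum in \eqref{Tk}. Let $G$ be a circular Gaussian matrix, independent of the $\zeta_j$, whose covariance dominates $\omega\sum_j\operatorname{Cov}(Y_j)$. Put $\Xi=\sum_j\zeta_j\E Y_j+G$. For every polynomial $b(z)=\sum b_kz^k$ and every complex affine map $\mathcal L$ into a Euclidean space,
\[
\E\Big\|\mathcal L\Big(\sum_kb_kT_k\Big)\Big\|^2\le\E\|\mathcal L(b(\Xi))\|^2 .
\]
\end{lem}
\begin{proof}
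We may take $\mathcal L$ scalar. By rotation invariance, adding an independent circular Gaussian matrix to $\Xi$ does not change the conditional mean of $b(\Xi)$. By Jensen's inequality, we may therefore assume that the covariance of $G$ equals $\omega\sum_j\operatorname{Cov}(Y_j)$.

Write $Y_j=\E Y_j+\sum_a\xi_{ja}B_{ja}$, where the $B_{ja}$ are deterministic and the $\xi_{ja}$ are centered orthonormal functions of $Y_j$. The variable $\mathcal L(\sum b_kT_k)$ is affine in each $Y_j$. It thus has an orthonormal expansion
\[
\sum_{J\subseteq\{1,\dots,m\}}\ \sum_{a=(a_j)_{j\in J}}c_{J,a}\prod_{j\in J}\xi_{ja_j},
\]
and its second moment is $\sum|c_{J,a}|^2$.

With independent standard complex Gaussians $g_{ja}$, realize $\Xi=\sum_j\Xi_j$ and define $\chi_{ja}$ by
\[
\Xi_j=\zeta_j\E Y_j+\sqrt\omega\sum_ag_{ja}B_{ja},\qquad\chi_{ja}=\frac{g_{ja}}{\sqrt\omega\,h(\phi_j)} .
\]
By \eqref{zeta}, the $\chi_{ja}$ are centered and orthonormal. Moreover,
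\[
\E\Xi_j=\E Y_j,\qquad\E\bar\chi_{ja}\Xi_j=B_{ja},\qquad\E\Xi_j^{\otimes k}=\E\bar\chi_{ja}\Xi_j^{\otimes k}=0\quad(k\ge2).
\]
For the identities without $\chi_{ja}$, average over the Gaussians and use \eqref{zeta}. In the others, the factor $1/h$ makes $\phi_j$ uniform. The joint law of $\zeta_j$ and the $g_{ja}$ is then invariant under a common rotation, so only $k=1$ survives.

Expand $b(\sum_j\Xi_j)$ into words in the $\Xi_j$, and take its expectation against $\prod_{j\in J}\bar\chi_{ja_j}$. A word contributes zero if it repeats an index or omits an index of $J$. In every other word, $\Xi_j$ is replaced by $B_{ja_j}$ for $j\in J$ and by $\E Y_j$ for $j\notin J$. Hence
\[
\E\Big[\mathcal L(b(\Xi))\prod_{j\in J}\bar\chi_{ja_j}\Big]=c_{J,a}.
\]
The products $\prod_{j\in J}\chi_{ja_j}$ are orthonormal, and Bessel's inequality completes the proof.
\end{proof}

\subsection{The comparison matrix}\label{cm}
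Assume the hypotheses of Theorem~\ref{filter}, and rescale so that $u=1$. Constants depend only on $(\eps,\kappa)$ unless stated otherwise, and $n$ is large. Choose $R$ with $\sqrt\omega\le1+\eps/12$. Put
\[
\varrho=1+\eps/6,\qquad\delta=\sqrt{\nu\log n},\qquad Q=\omega SS',\qquad\sigma^2=\max_{i,j}S(i,j).
\]
Hypothesis (i) gives
\begin{equation}\label{Q}
\|Q\|\le\omega,\qquad0\le Q(a,b)\le\omega\kappa^2/n,\qquad\sigma^2\le\kappa/n .
\end{equation}

With $W=X-M$, we have
\[
\E Y_j=\off(M_jM_j'),\qquad Y_j-\E Y_j=\off(W_jW_j')+\off(M_jW_j'+W_jM_j').
\]
The last two terms are uncorrelated, because in each relevant product of three entries of $W_j$ some entry occurs only once. After summation over $j$, the first term has uncorrelated entries above the diagonal, with variances $(SS')(a,b)$. The second is a linear image of $W$, whose covariance is at most $\sigma^2I$. In Lemma~\ref{compare} we may therefore take
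\[
G=Z+\off(M\tilde W'+\tilde WM').
\]
Here $Z$ and $\tilde W$ are independent circular Gaussian matrices. The entries of $\tilde W$ are independent with variance $\omega\sigma^2$. The matrix $Z$ satisfies $Z=Z'$ and
\begin{equation}\label{wick}
\E Z(a,b)\overline{Z(a',b')}=Q(a,b)\big(1_{\{a=a',\,b=b'\}}+1_{\{a=b',\,b=a'\}}\big).
\end{equation}

Let $B=\tilde WM'U$. Its rows are independent, with a common covariance of norm $O(1/n)$. Put
\[
N=[U,B],\qquad\Theta=U'MM'U,\qquad\Lambda=\begin{pmatrix}\Theta&I\\I&0\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\]
Since $\tilde WM'=BU'$, the comparison matrix is
\begin{equation}\label{Xi}
\Xi=Z+N\Lambda N'+\Delta,\qquad\Delta=\sum_j(\zeta_j-1)M_jM_j'-\diag\Big(\sum_j\zeta_jM_jM_j'+2\tilde WM'\Big).
\end{equation}
We always have $\|\sum_j\zeta_j\E Y_j\|\le2R\kappa$ and $\|G\|\le\|Z\|+4\|B\|$. Thus (F2) gives
\begin{equation}\label{crude}
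\E\|\Xi\|^p\le C^p\qquad(1\le p\le n).
\end{equation}
This bound remains valid if the $Y_j$ are multiplied by arbitrary fixed signs.

\begin{lem}\label{noise}
For each fixed $D\ge1$ there are $c_D,C_D>0$ such that, if $\delta\le c_D$ and $n$ is large, the following hold with probability at least $1-n^{-D}$ for all $k\ge0$:
\[
\|\Delta\|\le C_D\delta,\qquad\|B\|\le C_D,\qquad\|Z^k\|\le C_D\varrho^k,\qquad\|N'Z^kN-1_{\{k=0\}}E\|\le C_D\delta(k+1)\varrho^k .
\]
\end{lem}
\begin{proof}
\emph{Step 1: the matrices $B$ and $\Delta$.} The bound on $B$ follows from (F2). Since $\|\sum_j(M_jM_j')^2\|\le\nu\kappa$, fact (F4) bounds the real and imaginary parts of the first term of $\Delta$ by $C_D\delta$. The diagonal of $\sum\zeta_jM_jM_j'$ is at most $R\nu$ in modulus. The diagonal entries of $\tilde WM'$ are Gaussian with variance $O(\nu/n)$. A union bound proves the claim for $\Delta$.

\emph{Step 2: powers of $Z$ when $Q$ is constant.} Let $Z_0$ be defined as $Z$ is, but in dimension $n_0=\lfloor n/\kappa^{12}\rfloor$ and with all entries of $Q$ equal to $1/n_0$. Then $Z_0=(O_1+\mathrm iO_2)/\sqrt2$ for independent GOE matrices $O_1,O_2$. By (F5), $\|Z_0^k\|\to\|\mathsf c^k\|$ for fixed $k$, where $\mathsf c$ is a circular element.

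On the full Fock space, $\mathsf c=l_1+l_2^*$ for isometries with $l_2^*l_1=0$. So $\mathsf c^k=\sum_{i=0}^kl_1^i(l_2^*)^{k-i}$ has norm at most $k+1$. By (F2), $\|Z_0\|\le C$ outside an event of probability $e^{-n_0}$, and on this set $\|Z_0^k\|$ is a Lipschitz function of $Z_0$. Hence (F1) gives $\mathbb P(\|Z_0^k\|>k+2)\le Ce^{-c_kn}$. Put $p=\lceil\log n\rceil$. Cauchy--Schwarz and (F2) now show that, for fixed $k\ge1$ and large $n$,
\begin{equation}\label{flat}
\E\|Z_0^k\|^{2p}\le(k+3)^{2p}.
\end{equation}

\emph{Step 3: powers of $Z$ for general $Q$.} Expand $\E\tr[(Z^kZ^{*k})^p]$ by Wick's formula and \eqref{wick}. Each term matches the $kp$ letters $Z$ with the $kp$ letters $Z^*$, and selects one of two identifications for each pair. It glues the cycle of $2kp$ indices into a connected multigraph with $kp$ edges. Its value is the sum, over all labelings of the vertices by $1,\dots,n$, of the product of $Q$ over the edges. Write the number of vertices as $kp+1-g$, with $g\ge0$.

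Call a position of the cycle a turning point if it lies between a $Z$ and a $Z^*$. There are $2p$ turning points. A vertex of degree one arises only when two adjacent letters are matched, so it contains a turning point. Mark the vertices that contain a turning point or have degree at least three. Since $\sum(\deg-2)=2g-2$, the number $v_0$ of marked vertices is at most $4p+2g$. Unmarked vertices have degree two. The edges therefore form $e_0=v_0+g-1\le4p+3g$ paths between marked vertices.

By \eqref{Q}, each row of $Q$ has norm at most $\omega\kappa^2/\sqrt n$. So every entry of $Q^l$ is at most $\omega^l\kappa^4/n$ for $l\ge2$, and this also holds for $l=1$. Summing first over the unmarked vertices, we bound the value of the term by
\[
n^{v_0}\omega^{kp}(\kappa^4/n)^{e_0}\le n\,\kappa^{16p}\omega^{kp}\,n_0^{-g}.
\]
The corresponding term for $Z_0$ equals $n_0^{1-g}$. Summing over all terms and using \eqref{flat} gives
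\[
\E\|Z^k\|^{2p}\le n\big(\kappa^8\omega^{k/2}(k+3)\big)^{2p}.
\]
Thus $\|Z^k\|\le e^{D+1}\kappa^8\omega^{k/2}(k+3)$ with probability at least $1-n^{-2D-1}$. Since $\sqrt\omega<\varrho$, this bound is at most $\varrho^{k}$ for a suitable fixed $k=k_0$. The cases $k=1$ and $k=k_0$, with submultiplicativity, give $\|Z^k\|\le C_D\varrho^k$ for all $k$.

\emph{Step 4: the matrices $N'Z^kN$.} Let $\mathcal A$ be the set of matrices whose powers obey the bound just proved. Fix real unit vectors $x,y\in\mathbb R^d$ and $k\ge1$. By telescoping, $\psi(Z)=x'U'Z^kUy$ is Lipschitz on $\mathcal A$ with constant $C_D^2k\varrho^k$.

Multiplication by $e^{\mathrm i\pi/k}$ preserves both $\mathcal A$ and the law of $Z$, and it changes the sign of $\psi$. So $\{Z\in\mathcal A,\ \operatorname{Re}\psi\le0\}$ has probability at least $1/4$. The same holds for the opposite sign and for the imaginary part. The entries of $Z$ have variance $O(1/n)$, so (F1) yields
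\[
\mathbb P\big(Z\in\mathcal A,\ |\psi(Z)|>C_D^2k\varrho^kv\big)\le Ce^{-cnv^2}.
\]

Next condition on $Z$ and let $k\ge0$. The variable $x'U'Z^kBy$ is a centered Gaussian of variance $O(\|Z^k\|^2/n)$. The quadratic form $x'B'Z^kBy$ has mean zero because $B$ is circular. By the Gaussian tail and (F3), each exceeds $v\|Z^k\|$ in modulus with probability at most $Ce^{-cnv^2}$, for $v\le1$.

Take $v$ to be a large multiple of $\delta$, and note that $n\delta^2\ge d\log n$. A union bound over $k\le n$ and over $1/4$-nets for $x$ and $y$, each of size at most $9^d$, proves the last claim for $k\le n$. For $k>n$ it follows from the other claims, since $\delta(k+1)\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{filter}}
\begin{proof}
We keep the notation of Section~\ref{cm}. By \eqref{f}, \eqref{crude} and $\ell=O(\log n)$, we have $\E\|f(\Xi)\|_F^4\le n^{C_1}$, where $C_1$ does not depend on $D$. Fix $D=C_1+100$. By Cauchy--Schwarz, the exceptional event of Lemma~\ref{noise} contributes $O(n^{-40})$ to each second moment below. In Steps 1 and 2 we work outside that event, with $\delta$ sufficiently small.

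\emph{Step 1: the resolvent.} Let $z$ lie outside the interiors of $D_0$ and $D_1$. Then $|z|\ge1+\eps/3>\varrho$, and $z$ is at distance at least $\eps/3$ from the spectrum of $\Theta$. Put $\cR=(z-Z)^{-1}$. The Neumann series and Lemma~\ref{noise} give
\[
\|\cR\|\le C,\qquad N'\cR N=E/z+O(\delta).
\]
All error terms here are in operator norm and uniform in $z$. The matrix
\[
I-\Lambda E/z=\begin{pmatrix}I-\Theta/z&0\\-I/z&I\end{pmatrix}
\]
has a bounded inverse, and hence so does $I-\Lambda N'\cR N$. By \eqref{Xi}, Woodbury's identity and $\|\Delta\|\le C\delta$,
\[
(z-\Xi)^{-1}=\cR+\cR N(I-\Lambda N'\cR N)^{-1}\Lambda N'\cR+O(\delta).
\]
In particular this resolvent exists and is bounded. Multiplying by $U'$ and $U$ gives
\begin{equation}\label{res}
U'(z-\Xi)^{-1}U=\frac Iz+\frac1{z^2}\Big(I-\frac\Theta z\Big)^{-1}\Theta+O(\delta)=(z-\Theta)^{-1}+O(\delta).
\end{equation}

\emph{Step 2: the spectral projection.} Let
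\[
\cP_\Xi=\frac1{2\pi\mathrm i}\oint_{\partial D_1}(z-\Xi)^{-1}dz .
\]
Then $\|\cP_\Xi\|\le C$, and \eqref{res} gives $\|U'(\cP_\Xi-\cP)U\|\le C\delta$.

The bounds of Lemma~\ref{noise} persist when $(Z,B,\Delta)$ is replaced by $(tZ,tB,t\Delta)$ with $0\le t\le1$. So no eigenvalue crosses $\partial D_1$ along this path. At $t=0$ the matrix is $MM'$. Therefore $\tr\cP_\Xi=\rank\cP_\Xi=d_+$, and $\|\cP_\Xi\|_F^2\le Cd$.

The spectrum of $\Xi$ lies inside the two discs. Cauchy's formula on their boundaries and \eqref{f} give $\|f(\Xi)-\cP_\Xi\|\le Cn^{-20}$.

\emph{Step 3: return to the network.} Including the exceptional event, we have shown that
\[
\E|\tr f(\Xi)-d_+|^2\le Cn^{-38},\qquad\E\|f(\Xi)\|_F^2\le Cd,\qquad\E\|U'(f(\Xi)-\cP)U\|_F^2\le Cd\delta^2 .
\]
By Lemma~\ref{compare}, the same bounds hold with $\sum_kf_kT_k$ in place of $f(\Xi)$.

\emph{Step 4: color coding.} Any $k$ distinct columns receive different colors with probability $k!/k^k$. So the matrix computed from one coloring has conditional mean $T_k$ given $X$.

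Now fix a coloring. Attach independent uniform signs $\varsigma_1,\dots,\varsigma_k$ to the colors, and let $T_k^\varsigma$ be $T_k$ with each $Y_j$ multiplied by the sign of its color. The matrix computed from this coloring equals $\frac{k^k}{k!}\E_\varsigma[\varsigma_1\cdots\varsigma_kT_k^\varsigma]$. By Lemma~\ref{compare}, \eqref{crude} and $k^k/k!\le e^k$, its expected squared Frobenius norm is at most $nC^k$. For $C_0$ large enough and all $k\le\ell$, it follows that
\[
\E\|\hat T_k\|_F^2\le nC^k,\qquad\E\|\hat T_k-T_k\|_F^2\le nC^kn^{-C_0}\le1 .
\]
By \eqref{f}, $\E\|\hat\cP_1-\sum_kf_kT_k\|_F^2\le\ell^2n^{-40}$. This proves \eqref{three}.

\emph{Step 5: the scale estimate.} Markov's inequality gives $\hat\lambda\le C$ with probability at least $1-\ell n^{-19}$. If $\hat\lambda<1$, then $\|\hat T_k\|_F\le n^{10}$ for all $k\le\ell$, and \eqref{f} gives $|\tr\hat\cP_1|<1/2$. When $d_+\ge1$, this has probability at most $4n^{-20}$ by \eqref{three}.
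\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
It suffices to treat an arbitrary sequence of models with $n=n_r\le n_c=m$. Let $U$ and $V$ be orthonormal bases of $\col(\Pi_r)$ and $\col(\Pi_c)$, and put $K=\max(K_r,K_c)$ and $W=A-\Omega$. By Condition~\ref{reg}(i), the rows of $U$ and $V$ have squared norms at most $\kappa K/n$ and $\kappa K/m$, respectively. Also $s_r,s_c\ge s/\kappa$, since $s\le\|\Omega-\bar\mu\one\one'\|$. Assumption~\ref{sig} gives $\sigma^2\le\kappa s^2/n$ and $m\sigma^4\le\kappa^2s^4/n$.

\emph{Step 1: splitting and centering.} Let $J$ be one of the three parts, and let $\beta_J$ be its sampling probability. Then $\E\|V(J,:)'V(J,:)-\beta_JI\|_F^2\le\kappa K^2/m\to0$. With probability tending to one,
\begin{equation}\label{iso}
\sum_{j\in J}y(j)\tilde y(j)=\beta_J\,y'\tilde y+o(\|y\|\|\tilde y\|)\quad\text{uniformly for }y,\tilde y\in\col(V).
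\end{equation}
Note that $\one\in\col(V)$. Put $M=\Omega-\hat\mu\one\one'$ and $e=\sqrt m\,|J_0|^{-1}W_{J_0}\one$. Computing variances gives $\|e\|=O_P(s)$ and $\|U'e\|=o_P(s)$.

Apply \eqref{iso} to $J_0$ with $\tilde y=\one$. The choice $y=(\Omega-\bar\mu\one\one')'\one/\sqrt n$ gives $\sqrt{nm}\,|\hat\mu-\bar\mu|=o_P(s)$. Using also $y=M'w$ for unit vectors $w$, we obtain
\begin{equation}\label{ahat}
\|M\|\le(\kappa+o_P(1))s,\qquad\|\hat a\|=O_P(s),\qquad\|U'(\hat a-M\one/\sqrt m)\|=o_P(s).
\end{equation}
Condition on the split and on $A_{J_0}$. We restrict to an event of probability tending to one on which the $o_P$ terms are bounded by deterministic $o$ terms. Then $X_{J_1}$ and $X_{J_2}$ have independent entries, with means $M_{J_1}$ and $M_{J_2}$. Moreover, $H_rM=H_r\Omega$ and $MH_c=\Omega H_c$.

\emph{Step 2: a good level exists.} Put $\beta=1-2\eta$ and $\Gamma=M_{J_1}M_{J_1}'$. The rank of $M$ is at most $\min(K_r,K_c)$. If $s=s_r$, then $\sigma_{K_r-1}(M)\ge s$. If $s=s_c$, then $\sigma_{K_c-1}(M)\ge s$. By \eqref{iso}, $\Gamma$ therefore has at most one eigenvalue in $(0,(1-3\eta)s^2]$, and at least one above this interval.

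The ratio of the endpoints of $[s^2/(1+\eps),(1-3\eta)s^2]$ is at least $1+14\eta\ge(1+\eta)^3$. So this interval contains three consecutive powers of $1+\eta$. Hence there is a power $u$ with
\[
s^2/(1+\eps)\le u\le(1-3\eta)s^2
\]
such that $(u,(1+\eta)u)$ contains no eigenvalue of $\Gamma$.

Theorem~\ref{filter} applies to $X_{J_1}$ with constants $(\eta,3\kappa^2)$, $d=K_r$ and $\nu=O(K/n)$. Here hypothesis (iii) follows from the bounds on the rows of $U$ and $V$. With probability tending to one, $u\le\hat\lambda\le Cu$, so the algorithm tries the level $u$. Since $K^2\log n/n\to0$, we also have
\begin{equation}\label{good}
\|F_u\|_F^2=O_P(K),\qquad\|U'(\hat\cP_u-\cP)U\|=o_P(1),
\end{equation}
where $\cP$ projects on the eigenvectors of $\Gamma$ with eigenvalue above $u$.

\emph{Step 3: $F_u$ misses no direction.} We claim that for some $c>0$, all large $n$ and all unit vectors $w\in\col(U)$,
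\begin{equation}\label{claim}
\|\cP w\|+\frac{|w'M\one|}{s\sqrt m}+\frac{|w'\one|}{\sqrt n}\ge c .
\end{equation}
Otherwise all three terms tend to zero along a subsequence. Put $y=M'w$. By \eqref{ranks} and the third term, $\|y\|\ge s_r-o(s)$. By \eqref{iso}, $\Gamma=\beta MM'+o(s^2)$. The first term gives
\[
w'\Gamma w\le u+o(s^2),\qquad\|\Gamma w\|^2\le u\,w'\Gamma w+o(s^4).
\]
If $s=s_r$, the first inequality yields $\beta s^2\le u+o(s^2)$. This contradicts the choice of $u$.

If $s=s_c$, the second term of \eqref{claim} gives $\|y-H_cy\|=o(s)$. By \eqref{ranks}, $\|My\|\ge s\|y\|-o(s^2)$. The second inequality then reads $\beta^2s^2\|y\|^2\le\beta u\|y\|^2+o(s^4)$. Since $\|y\|\ge s/(2\kappa)$, we reach the same contradiction. This proves \eqref{claim}.

Combining \eqref{ahat}, \eqref{good} and \eqref{claim}, with probability tending to one we have, for a smaller $c>0$,
\begin{equation}\label{inj}
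\|F_u'w\|\ge c\|w\|\qquad\text{for all }w\in\col(U).
\end{equation}

\emph{Step 4: validation.} Let $J=J_2$ and $\bar x=|J|^{-1/2}M_J\one$. Put
\[
\Gamma_r=H_rM_JM_J'H_r,\qquad\Gamma_c=M_JM_J'-\bar x\bar x' .
\]
We have $w'\Gamma_cw=\min_b\sum_{j\in J}(w'M_j-b)^2$. So by \eqref{iso}, as quadratic forms,
\[
\Gamma_r=(\eta+o(1))H_r\Omega\Omega'H_r,\qquad\Gamma_c=(\eta+o(1))\Omega H_c\Omega' .
\]
These matrices have ranks $K_r-1$ and $K_c-1$. Their ranges lie in $\col(U)$, and their nonzero eigenvalues are at least $cs^2$.

Let $F$ be any fixed matrix with $n$ rows. Orthogonality of the entries gives
\begin{align*}
\E\|F'\off(W_JW_J')F\|_F^2&\le2m\sigma^4\|F\|_F^4,\\
\E\|F'\off(M_JW_J')F\|_F^2&\le4\sigma^2\|M\|^2\|F\|_F^4,\\
\E\|F'(x-\bar x)\|^2&\le\sigma^2\|F\|_F^2 .
\end{align*}
Also $\|\diag(M_JM_J')\|\le CKs^2/n\le Cs^2/\sqrt n$ and $\|\bar x\|\le\|M\|$. Applying these bounds to $F$ and to $H_rF$, we obtain
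\[
\E\|F'(\hat\Gamma_r-\Gamma_r)F\|+\E\|F'(\hat\Gamma_c-\Gamma_c)F\|\le Cs^2\|F\|_F^2/\sqrt n .
\]

The algorithm tries $O(\log\log n)$ matrices $F$. They and $\hat\lambda$ are independent of $W_J$, and $\hat\lambda\ge s^2/2$ with probability tending to one. By Markov's inequality, outside a further event of probability $O(\log\log n/\log n)$, every one of these errors is below its threshold in Algorithm~\ref{a2}. Weyl's inequality then gives $k_r\le K_r-1$ and $k_c\le K_c-1$ at every level tried.

At the good level $u$, the threshold is $O_P(s^2K\log n/\sqrt n)=o_P(s^2)$ by \eqref{good}. By \eqref{inj}, $F_u'\Gamma_rF_u$ has $K_r-1$ eigenvalues of size at least $cs^2$, and $F_u'\Gamma_cF_u$ has $K_c-1$ such eigenvalues. So $k_r(u)=K_r-1$ and $k_c(u)=K_c-1$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
We use the second moment method, as in \cite{MNS,PWBM}. The construction spreads an extra direction over all nodes while keeping a pure node in each community.

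Let $v_k=e_k-\one/K\in\mathbb R^K$, where $e_k$ is the $k$-th coordinate vector. Give each row node a position $\xi_i$ and a height $x_i$. For $i\le K$, put $(\xi_i,x_i)=(v_i,-1)$, and give node $K+1$ the pair $(0,3)$. Divide the other nodes as evenly as possible among the positions $v_k/2$, and give them independent uniform heights $\pm1$. Define $(\tilde\xi_j,y_j)$ for the columns in the same way, independently. With $t=\sigma(n_rn_c)^{-1/4}$ and $\theta=1-\eps/2$, put
\[
\Omega^0(i,j)=t(1+4K\xi_i'\tilde\xi_j),\qquad\Omega^1(i,j)=\Omega^0(i,j)+t\sqrt\theta\,x_iy_j .
\]

The points $\xi_i$ lie in the simplex with vertices $v_k$. The points $(\xi_i,x_i)$ lie in the simplex with vertices $(v_k,-1)$ and $(0,3)$, because
\[
(v_k/2,1)=\tfrac12(v_k,-1)+\tfrac12(0,3),\qquad(v_k/2,-1)=\tfrac12(v_k,-1)+\tfrac1{2K}\textstyle\sum_l(v_l,-1).
\]
The two mean matrices are affine in the row point and in the column point. They therefore follow Definition~\ref{model}, with $K$ and $K+1$ communities on each side, respectively.

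Write the $\xi_i$ in an orthonormal basis of $\one^\perp$. The matrix with rows $n_r^{-1/2}(1,2\sqrt K\xi_i',x_i)$ has Gram matrix $I+o_P(1)$, and the same holds for the columns. Thus, with probability tending to one, $\Omega^0$ and $\Omega^1$ have ranks $K$ and $K+1$, and their nonzero singular values lie between $(\sqrt\theta-o(1))\sigma(n_rn_c)^{1/4}$ and $(1+o(1))\sigma(n_rn_c)^{1/4}$. So both block matrices are invertible. Interlacing gives the required bound on $s$, and Condition~\ref{reg}(ii) with an absolute constant.

With probability tending to one, each pair $(v_k/2,\pm1)$ is carried by at least $n_r/(3K)$ rows. Let $b\in\mathbb R^{K+1}$, and let $\bar b$ be the average of its first $K$ coordinates. In the second model,
\[
\|\Pi_rb\|^2\ge\frac{n_r}{12K}\sum_{k\le K}\big[(b_k+\bar b)^2+(b_k+b_{K+1})^2\big]\ge\frac{cn_r}K\|b\|^2,
\]
because $\sum_{k\le K}(b_k+\bar b)^2\ge\sum_{k\le K}b_k^2$. The terms $(b_k+\bar b)^2$ alone give the corresponding bound in the first model, and the columns are treated in the same way. Hence Condition~\ref{reg}(i) also holds with an absolute constant.

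Let $\mathbb P_0$ be the Normal model with mean $\Omega^0$. Let $\mathbb P_1$ be the mixture over $(x,y)$ of the Normal models with mean $\Omega^1$. If $(\tilde x,\tilde y)$ is an independent copy of $(x,y)$, then
\[
\E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\E e^{\theta\alpha_r\alpha_c}\le\E e^{\theta\alpha_r^2/2}\,\E e^{\theta\alpha_c^2/2},\qquad\alpha_r=\frac{x'\tilde x}{\sqrt{n_r}},\quad\alpha_c=\frac{y'\tilde y}{\sqrt{n_c}} .
\]
For real $z$, we have $\E e^{z\alpha_r}\le\exp(z^2/2+z(K+9)/\sqrt{n_r})$. Averaging over $z\sim N(0,\theta)$ gives $\E e^{\theta\alpha_r^2/2}\le(1+o(1))(1-\theta)^{-1/2}$, and likewise for $\alpha_c$. So the second moment is at most $(2+o(1))/\eps$.

Suppose that an estimator has error probability below $\eps/8$ throughout the class. It returns $K+1$ with $\mathbb P_0$-probability at most $\eps/8$, and with $\mathbb P_1$-probability at least $7/8-o(1)$. By Cauchy--Schwarz, the latter probability is at most $1/2+o(1)$. This is a contradiction for large $n$.
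\end{proof}

\subsection{Proofs of Corollaries~\ref{many} and~\ref{sep}}
\begin{proof}[Proof of Corollary~\ref{many}]
Assume that $n=n_r\le n_c$, and put $u_0=\sigma_K(\Omega)^2/(1+\eps)$. Theorem~\ref{filter} applies to $X=A$ at level $u_0$, with constants $(\eps,2\kappa^2)$ and $\nu=O(K/n)$. Hence $u_0\le\hat\lambda\le Cu_0$ with probability at least $1-n^{-10}$.

Let $u$ be the largest of $\vartheta,2\vartheta,4\vartheta,\dots$ that does not exceed $\max(\vartheta,\hat\lambda/C)$. On the event above, $\max(\vartheta,u_0/(2C))\le u\le u_0$. There are boundedly many such values. Each satisfies the hypotheses of Theorem~\ref{filter} with constants $(\eps,4C\kappa^2)$ and $d_+=K$. Run the filter with these constants, and round $\tr\hat\cP_u$ to the nearest integer. A union bound and \eqref{three} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sep}]
Here
\[
s_r=s_c=\|\Omega-\bar\mu\one\one'\|=\tfrac12\sqrt{n_rn_c}\,|p_{\rm in}-p_{\rm out}|,\qquad\|S\|=\tfrac12\sqrt{n_rn_c}\,(\sigma_{\rm in}^2+\sigma_{\rm out}^2)\ge\tfrac12\sigma^2\sqrt{n_rn_c}.
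\]
So Condition~\ref{reg} holds, and \eqref{sepc} implies Assumption~\ref{sig} for $\kappa\ge2$. Theorem~\ref{main} applies.
\end{proof}
\end{document}
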